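# How Many Corner Models Does Blending Need? Order-Sharp Bounds for Full-Rank Polytopes in Multivariable Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blending adaptive controller identifies the plant as a convex combination of fixed corner models. For plants with $m\ge2$ inputs, the design of Lovi, Fidan and Nielsen requires corner models that satisfy the matching conditions and whose convex combinations all have full-rank input matrices. We determine the cost of this requirement under multiplicative input uncertainty of spectral norm at most $\rho$. Let $N$ be the least number of such polytopes, with at most $M$ corners each, that cover the uncertain input matrix. For $\rho\le1/4$ and $M\ge6000m^2$, we prove that $N^{2/(m(m+1))}$ lies between $\max\{1,c\xi\}$ and $\max\{1,C\xi\}$, where $\xi=\rho\sqrt{m/\log(M/m^2)}$ and $c,C$ are absolute constants. A single polytope therefore needs $m^2e^{\Theta(\rho^2m)+O(1)}$ corners. For fixed $\rho$, polytopes with polynomially many corners must number $m^{(1/4+o(1))m^2}$. The lower bound assumes no common Lyapunov function, rank margin, or bound on the corner models. The upper bound is constructive.

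## I. Introduction

Multiple model adaptive controllers either *switch* among models [2] or *blend* them [3], [5]. A principal argument for blending is economy. A grid of models grows exponentially with the number $p$ of unknown parameters, whereas $p+1$ models enclose any bounded parameter set in their convex hull [3], [4].

Lovi, Fidan and Nielsen [1] developed blending for model reference control of non-square, multi-input plants with an unknown input matrix. Their control law uses the pseudoinverse of the blended input matrix, so they assume that every convex combination of the corner input matrices has full column rank. Robust nonsingularity of a polytope is also the hypothesis of model-free plant tuning [9]. A large enclosing simplex can violate this condition. The selection procedure of [1] starts instead from a box with $2^{n(n+m)}$ corners, where $n$ is the number of states, and checks the rank afterwards. This leaves open whether the economy of blending survives in the multivariable case, and whether switching among several polytopes can restore it.

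Finite coverings of plant families by controllers are studied in [6]–[8]. Those works count controllers, not corners. The closest results come from convex geometry. Aubrun and Szarek [10] showed that a constant-factor approximation of the unit-trace positive semidefinite matrices by a polytope of Hermitian matrices needs exponentially many vertices. Our corners, however, need not be symmetric, and a section of a polytope can have far more vertices than the polytope itself. This is why Euclidean balls have small lifted approximations [11]. Fawzi [12] allows arbitrary lifts and proves lower bounds $e^{c\sqrt m}$ and $e^{cm^{1/3}}$ for two notions of approximation. Those bounds concern one polytope and are not exponential in $m$.

In this paper we find the trade-off between the number $N$ of polytopes and the number $M$ of corners in each. For input uncertainty of relative size $\rho\le1/4$, and for $M\ge6000m^2$, the optimal $N$ satisfies

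$$N^{2/(m(m+1))}\asymp\max\Big\{1,\ \rho\sqrt{m/\log(M/m^2)}\Big\}.$$

In particular, a single polytope with $O(m^2)$ corners tolerates only $\rho=O(m^{-1/2})$. A fixed percentage of uncertainty requires exponentially many corners in $m$, even when the control direction is known. The main step is a volume bound for polytope sections inside the semidefinite cone, which we derive from a dimension-free weak-type inequality.

Section II states the problem, and Section III constructs the corner models. Section IV proves the volume bound. Section V combines the two into the main theorem, and Section VI concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}G=(G+G^\top)/2$. The space $\mathbb S^m$ of symmetric matrices has dimension

$$d=m(m+1)/2,$$

and $\operatorname{vol}$ is its Lebesgue measure for the Frobenius norm. The coordinate vectors are $e_a$. Throughout, $m\ge2$, and $c,C$ are positive absolute constants that may change from line to line.

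## II. Problem Formulation

The plant and the reference model are

$$\dot x_p=A_px_p+B_pu,\qquad \dot x_r=A_rx_r+B_rr,$$

where $B_r\in\mathbb R^{n\times m}$ has full column rank. A pair $(A,B)$ is *matched* if $A+BK=A_r$ and $BL=B_r$ for some $K,L$. Equivalently,

$$A=A_r+B_r\Theta,\qquad B=B_rG,\tag{1}$$

with $G\in\mathbb R^{m\times m}$ invertible. We call $G$ the *gain*.

**Assumption 1.** The plant is matched, and $\Theta$ lies in a known bounded set. The gain is $G_0(I+\Delta)$, where $G_0$ is known and invertible and $\|\Delta\|\le\rho$ for a known $\rho\in(0,1)$. △

Multiplying by $G_0^{-1}$, we may take the uncertainty set to be

$$\mathcal G_\rho=\{I+\Delta:\|\Delta\|\le\rho\}.$$

The controller of [1] uses matched corner models $(A_i,B_i)$, so $B_i=B_rG_i$. Its rank assumption says exactly that every matrix in $\operatorname{conv}\{G_i\}$ is nonsingular. We call such a gain polytope *admissible*.

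Let $N(\mathcal G,M)$ be the least number of admissible polytopes, with at most $M$ corners each, whose union contains $\mathcal G$. It is infinite if no finite cover exists. The case $N=1$ is pure blending, and $N>1$ counts the regions among which a supervisor would have to choose. Our goal is to determine $N(\mathcal G_\rho,M)$.

**Remark 1.** A polytope of matched models with $M$ corners projects onto a gain polytope with at most $M$ corners. Lower bounds for gain polytopes therefore hold for matched model polytopes, for every $n\ge m$. Remark 2 treats the converse. △

## III. Corner Model Selection

### A. Integer Generators

Fix $b\in\{1,\dots,m\}$ and split the coordinates into $k=\lceil m/b\rceil$ blocks of size at most $b$. Let $\Pi_i$ be the coordinate projection onto block $i$.

Let $\mathcal V$ consist of the nonzero integer vectors $v$ that are supported on at most two blocks and satisfy $\|v\|^2\le6b$. Then

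$$|\mathcal V|\le k^2e^{6b}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{2b}\le m^2e^{8b}.\tag{2}$$

Let $\mathcal C$ be the convex cone generated by $\{vv^\top:v\in\mathcal V\}$. It contains all nonnegative diagonal matrices. The next lemma combines a block factor-width-two decomposition, as in [13], with unbiased rounding.

**Lemma 1.** *If $\Delta\in\mathbb S^m$ and $\|\Delta\|\le2/(5\sqrt k)$, then $I+\Delta\in\mathcal C$.*

*Proof.* Let $J$ be a union of at most two blocks, with projection $\Pi_J$. We first show that every $Z\succeq0$ supported on $J\times J$ satisfies

$$Z+\frac{\operatorname{tr}Z}{4b}\,\Pi_J\in\mathcal C.\tag{3}$$

By spectral decomposition and scaling, it suffices to take $Z=yy^\top$ with $\|y\|^2=b$. Round the entries of $y$ to adjacent integers, independently and without bias. The resulting vector $v$ is supported on $J$ and has $\|v\|^2\le(\sqrt b+\sqrt{2b})^2\le6b$. Thus $\mathbb E[vv^\top]\in\mathcal C$. The matrix $\mathbb E[vv^\top]-yy^\top$ is diagonal and lies between $0$ and $\Pi_J/4$, which proves (3).

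Now let $X\in\mathbb S^m$ with $\|X\|\le1$. For $1\le i,j\le k$, define

$$R_{ij}=\Pi_i+\sqrt k\,\Pi_jX\Pi_i,\q\quad Z_{ij}=\tfrac1kR_{ij}R_{ij}^\top,\qquad Z_j=\Pi_j(I-X^2)\Pi_j .$$

Each $Z_{ij}$ and $Z_j$ is positive semidefinite and supported on the blocks that index it. Expanding gives

$$\sum_{i,j}Z_{ij}+\sum_jZ_j=2I+\frac{2}{\sqrt k}X .$$

We have $\operatorname{tr}Z_j\le b$ and $\operatorname{tr}Z_{ij}\le2b/k+2\|\Pi_jX\Pi_i\|_F^2$. The latter bound sums to at most $4b$ over either index. Hence the terms indexed by any one block have total trace at most $9b$.

Applying (3) to every term adds at most $9/4$ to each diagonal entry. Therefore $5I+2X/\sqrt k\in\mathcal C$, and division by $5$ finishes the proof. ∎

### B. Covering the Uncertainty Set

**Proposition 1.** *Let $\varepsilon>0$ and $H\succ0$. There is a polytope with at most $2m^2e^{8b}$ corners, on which $\operatorname{sym}G\succeq\varepsilon I$, that contains every $G$ with*

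$$\|G\|\le2,\qquad\|\operatorname{sym}G-\varepsilon I-H\|\le\frac{2\lambda_{\min}(H)}{5\sqrt k}.\tag{4}$$

*In particular, it is admissible, and $\|G^{-1}\|\le1/\varepsilon$ on it.*

*Proof.* With $t=2m^2$, take the corners

$$\varepsilon I+t\,\frac{H^{1/2}vv^\top H^{1/2}}{v^\top Hv}\quad(v\in\mathcal V),\qquad \varepsilon I\pm t\,(e_ae_{a'}^\top-e_{a'}e_a^\top)\quad(a<a').$$

The count follows from (2). Every corner has symmetric part at least $\varepsilon I$, and $\varepsilon I$ belongs to their convex hull.

Write a matrix satisfying (4) as $G=\varepsilon I+X+\Omega$, with $X$ symmetric and $\Omega$ skew-symmetric. Lemma 1 gives $H^{-1/2}XH^{-1/2}\in\mathcal C$. So $X$ is a nonnegative combination of the unit-trace rank-one matrices above, with total weight $\operatorname{tr}X\le2m$. Representing $\Omega$ takes weight $\sum_{a<a'}|\Omega_{aa'}|\le m(m-1)$. The two weights sum to at most $t$, so $G$ lies in the polytope. ∎

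**Remark 2.** Let $G_i$ be these corners, and let $\Theta_j$ be the $mn+1$ corners of a simplex whose interior contains all possible $\Theta$. In the coordinates (1), the models $(0,\,2G_i-\varepsilon I)$ and $(2\Theta_j,\,\varepsilon I)$ are matched and satisfy the rank assumption. Their convex hull contains the product of the simplex and the gain polytope. Uncertainty in $A_p$ thus costs at most $mn+1$ additional corners. △

**Proposition 2.** *If $\rho\le1/4$ and $M\ge6000m^2$, then*

$$N(\mathcal G_\rho,M)^{1/d}\le\max\Big\{1,\ 82\rho\sqrt{m/\log(M/m^2)}\Big\}.$$

*The polytopes can be chosen so that their interiors cover $\mathcal G_\rho$ and $\|G^{-1}\|\le8$ on each.*

*Proof.* Take $\varepsilon=1/8$ and $b=\min\{m,\lfloor\frac18\log(M/(2m^2))\rfloor\}\ge1$. Then $2m^2e^{8b}\le M$. If $b<m$, then $\log(M/m^2)\le17b$ and $k\le2m/b$. Hence

$$k\le\max\{1,\ 34m/\log(M/m^2)\}.\tag{5}$$

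If $\rho\sqrt k\le1/4$, Proposition 1 with $H=\frac78I$ gives one polytope that contains $\mathcal G_\rho$ in its interior.

Otherwise $k>1$. Choose a maximal $1/(5\sqrt k)$-separated subset of $\{\Delta\in\mathbb S^m:\|\Delta\|\le\rho\}$. Comparing volumes shows that it has at most

$$(1+10\rho\sqrt k)^d\le(14\rho\sqrt k)^d$$

points. For each point $\Delta_0$, apply Proposition 1 with $H=\frac78I+\Delta_0\succeq\frac58I$. The radius in (4) is at least $1/(4\sqrt k)$, so the interiors of these polytopes cover $\mathcal G_\rho$. The bound follows from (5). ∎

### C. Example

The smallest entrywise box around $\mathcal G_\rho$ has $2^{m^2}$ corners. It contains the singular matrix $I-\frac1m\mathbf 1\mathbf 1^\top$ as soon as $\rho\ge1/m$.

Now take the corners of Proposition 1 with $H=I$, keeping only the vectors $e_a$ and $e_a\pm e_{a'}$. These generate the diagonally dominant symmetric matrices with nonnegative diagonal. Every row of $\operatorname{sym}\Delta$ has $\ell_1$ norm at most $\rho\sqrt m$. The resulting $2m^2-m$ corners therefore cover $\mathcal G_\rho$ whenever $\rho\sqrt m<1-\varepsilon$.

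For $m=9$ and $\rho=0.3$, an admissible polytope with $153$ corners replaces an inadmissible box with $2^{81}$ corners. Theorem 2 will show that the tolerance $m^{-1/2}$ is optimal up to a constant factor for this number of corners.

## IV. Volume of Semidefinite Sections

If the corners were themselves positive semidefinite, their Frobenius norms would be bounded by their traces, and a classical volume estimate would apply. In general the corners lie outside $\mathbb S^m$, arbitrarily far away. We will construct a random linear map that fixes $\mathbb S^m$ and makes each suitably normalized corner short with high probability.

### A. A Weak-Type Inequality

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Consider the operator

$$\mathcal Ah=h-\operatorname{tr}\nabla^2h+z^\top\nabla h$$

on $L^2(\gamma)$. It multiplies Hermite polynomials of degree $j$ by $1+j$, and it is associated with the form

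$$\langle\mathcal A\psi,\varphi\rangle=\int(\psi\varphi+\nabla\psi^\top\nabla\varphi)\,\mathrm d\gamma .\tag{6}$$

For $h\in L^2(\gamma)$ with Hermite components $h_j$, the function $\mathcal A^{-1}h$ has two weak derivatives in $L^2(\gamma)$. Its Hessian $\mathcal Rh=\nabla^2\mathcal A^{-1}h$ satisfies

$$\int\|\mathcal Rh\|_F^2\,\mathrm d\gamma=\sum_j\frac{j(j-1)}{(1+j)^2}\|h_j\|_{L^2}^2\le\|h\|_{L^2}^2.\tag{7}$$

For $S\in\mathbb S^m$, put $q_S(z)=z^\top Sz$. The function $q_S-\operatorname{tr}S$ has pure Hermite degree two, so

$$\int q_S\,\mathrm d\gamma=\operatorname{tr}S,\qquad \mathcal Rq_S\equiv\tfrac23S.\tag{8}$$

Weak-type bounds for second-order Gaussian Riesz transforms in a fixed dimension are known [14]. We need a constant independent of $m$. The decomposition below is a form of partial balayage [15]. The idea of using it for dimension-free weak-type bounds is recalled from the work of Ouyang, Spector and Stockdale on the Euclidean Riesz transform [16]. We give a full proof.

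**Lemma 2.** *If $f\in L^2(\gamma)$, $f\ge0$ and $\lambda>0$, then*

$$\gamma\{\|\mathcal Rf\|_F>\lambda\}\le\frac2\lambda\int f\,\mathrm d\gamma .$$

*Proof.* The set $\{\mu\in L^2(\gamma):0\le\mu\le\lambda\}$ is weakly compact. Let $\mu$ minimize the continuous convex functional $\langle f-\mu,\mathcal A^{-1}(f-\mu)\rangle$ over this set, and put $\psi=\mathcal A^{-1}(f-\mu)$.

Optimality gives $\langle\nu-\mu,\psi\rangle\le0$ whenever $0\le\nu\le\lambda$. Hence, almost everywhere, $\mu=\lambda$ on $\{\psi>0\}$ and $\mu=0$ on $\{\psi<0\}$.

Testing (6) with $\psi_-=\max\{-\psi,0\}$ yields

$$0\le\int f\psi_-\,\mathrm d\gamma=\langle\mathcal A\psi,\psi_-\rangle=-\int(\psi_-^2+\|\nabla\psi_-\|^2)\,\mathrm d\gamma .$$

Thus $\psi\ge0$. Testing with $1$ gives $\int\mu\,\mathrm d\gamma=\int(f-\psi)\,\mathrm d\gamma\le\int f\,\mathrm d\gamma$. Consequently

$$\gamma\{\psi\ne0\}\le\frac1\lambda\int f\,\mathrm d\gamma,\qquad\|\mu\|_{L^2}^2\le\lambda\int f\,\mathrm d\gamma .\tag{9}$$

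The gradient of a Sobolev function vanishes almost everywhere on its zero set [17, Lemma 7.7]. Applying this to $\psi$, and then to its first derivatives, gives $\nabla^2\psi=0$ almost everywhere on $\{\psi=0\}$. On that set, $\mathcal Rf=\mathcal R\mu$ almost everywhere. By (7) and Chebyshev's inequality,

$$\gamma\{\|\mathcal Rf\|_F>\lambda\}\le\gamma\{\psi\ne0\}+\lambda^{-2}\|\mu\|_{L^2}^2 .$$

Inserting (9) completes the proof. ∎

### B. The Volume Bound

We use two classical facts.

**Lemma 3** (see [18] for (a), and [19], [20] for (b)).

*(a) If $f_1,\dots,f_M$ span a real vector space $V$, there are an inner product on $V$ and weights $c_i\ge0$ such that $|f_i|\le1$ for all $i$, $|f_i|=1$ whenever $c_i>0$, and $\sum_ic_i\,f_i\otimes f_i=\mathrm{Id}_V$. In particular, $\sum_ic_i=\dim V$.*

*(b) If $x_1,\dots,x_M$ lie in the unit ball of a $d$-dimensional Euclidean space, then $\operatorname{conv}\{\pm x_i\}$ has volume at most $\big(C\sqrt{\log(1+M/d)}/d\big)^d$.*

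**Theorem 1.** *Let $\mathbb S^m$ be embedded as an affine subspace of $\mathbb R^D$. Let $\mathcal P\subset\mathbb R^D$ be a polytope with at most $M$ corners such that every matrix in $\mathcal P\cap\mathbb S^m$ is positive semidefinite. For $\tau>0$, let $\mathcal X=\{S\in\mathcal P\cap\mathbb S^m:\operatorname{tr}S\le\tau\}$. Then*

$$\operatorname{vol}(\mathcal X)^{1/d}\le C\tau\,\frac Dd\cdot\frac{\sqrt{\log(1+M/d)}}{d}.\tag{10}$$

*Proof.* We may assume that $\operatorname{vol}\mathcal X>0$. Place the origin at $0\in\mathbb S^m$, and call the corners $\theta_i$.

*Step 1: Corners as nonnegative functions.* Let $\mathcal K\subset\mathbb R^{1+D}$ be the cone generated by the vectors $(1,\theta_i)$, and let $W=\mathbb R\times\mathbb S^m$. For each $z$, the functional $(t,S)\mapsto q_S(z)$ is nonnegative on $\mathcal K\cap W$. By Farkas' lemma, it extends to a linear functional $Y(z)$ on $\mathbb R^{1+D}$ that is nonnegative on $\mathcal K$.

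We can choose $Y$ measurable with $\|Y(z)\|=O(\|z\|^2)$. Indeed, the dual cone of $\mathcal K$ has finitely many generators. By Carathéodory's theorem, the functional on $W$ is a nonnegative combination of linearly independent restrictions of these generators. Take the first suitable subset in a fixed ordering, and use the same coefficients to define $Y(z)$. On each of the resulting finitely many Borel sets, these coefficients are linear in $zz^\top$.

The functions $z\mapsto Y(z)(1,\theta_i)$ are then nonnegative and square integrable. They span a space $V$ of dimension at most $D+1$. Discard those that vanish almost everywhere, and normalize the others to functions $f_i$ with $\int f_i\,\mathrm d\gamma=1$.

Every $S\in\mathcal X$ is a convex combination of the $\theta_i$. Applying $Y(z)$ and integrating gives

$$q_S=\sum_ia_if_i,\qquad a_i\ge0,\qquad\sum_ia_i=\operatorname{tr}S\le\tau.\tag{11}$$

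Since $\mathcal X$ spans $\mathbb S^m$, the $d$-dimensional space $E=\{q_S:S\in\mathbb S^m\}$ is contained in $V$.

*Step 2: Volume in an adapted metric.* Give $V$ the inner product of Lemma 3(a), and let $\operatorname{Pr}$ be the orthogonal projection onto $E$. By (11), the set $\mathcal X'=\{q_S:S\in\mathcal X\}$ lies in $\tau\operatorname{conv}\{\pm\operatorname{Pr}f_i\}$. Lemma 3(b) gives

$$\operatorname{vol}_E(\mathcal X')^{1/d}\le C\tau\sqrt{\log(1+M/d)}/d.\tag{12}$$

It remains to bound the Jacobian $J$ of the map $q_S\mapsto S$, from $E$ with this metric to $\mathbb S^m$ with the Frobenius metric.

*Step 3: A random extension.* Fix representatives of $\mathcal Rf$ for $f$ in a basis of $V$, and define linear maps

$$T_z:V\to\mathbb S^m,\qquad T_zf=\tfrac32(\mathcal Rf)(z).$$

By (8), for almost every $z$ we have $T_zq_S=S$ for all $S$. Lemma 2 gives $\gamma\{z:\|T_zf_i\|_F>\lambda\}\le3/\lambda$. For every $s>0$, it follows that

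$$\int\log\Big(1+\frac{\|T_zf_i\|_F^2}{s^2}\Big)\mathrm d\gamma(z)\le\int_0^\infty\frac3\lambda\cdot\frac{2\lambda}{s^2+\lambda^2}\,\mathrm d\lambda=\frac{3\pi}s .$$

Sum over $i$ with the weights $c_i$. Then some $T=T_z$ extends $q_S\mapsto S$ and satisfies

$$\sum_ic_i\log\big(1+s^{-2}\|Tf_i\|_F^2\big)\le3\pi(D+1)/s.\tag{13}$$

*Step 4: The Jacobian.* Let $U=\mathrm{Id}_V+s^{-2}T^*T$. For a unit vector $f$, Jensen's inequality gives $\langle f,(\log U)f\rangle\le\log\langle f,Uf\rangle$. By Lemma 3(a) and (13),

$$\log\det U=\sum_ic_i\langle f_i,(\log U)f_i\rangle\le3\pi(D+1)/s .$$

The number $J^2$ is the determinant of the compression of $T^*T$ to $E$. By interlacing, it is at most the product of the $d$ largest eigenvalues of $T^*T$. Hence $J^2\le s^{2d}\det U$. Choosing $s=3\pi(D+1)/(2d)$ gives

$$J^{1/d}\le es\le13(D+1)/d .$$

Since $\operatorname{vol}\mathcal X=J\operatorname{vol}_E\mathcal X'$, inequality (10) follows from (12). ∎

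## V. The Trade-Off Between Switching and Blending

### A. Matching Lower and Upper Bounds

We can now prove the main theorem.

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties for every $m\ge2$.*

*(i) For every $\rho\in(0,1)$ and every $M\ge1$,*

$$N(\mathcal G_\rho,M)^{1/d}\ge c\rho\sqrt{\frac m{\log(1+M/d)}}.\tag{14}$$

*(ii) If $\rho\le1/4$ and $M\ge6000m^2$, then, with $\xi=\rho\sqrt{m/\log(M/m^2)}$,*

$$\max\{1,c\xi\}^{d}\le N(\mathcal G_\rho,M)\le\max\{1,82\xi\}^{d}.$$

*Proof.* Let $\mathcal B=\mathcal G_\rho\cap\mathbb S^m$. Its members are positive definite and have trace at most $2m$.

A symmetric matrix with independent uniform $[-1,1]$ entries on and above the diagonal has norm at most $C\sqrt m$ with probability at least $1/2$ [21, Cor. 4.4.8]. Scaling this cube gives

$$\operatorname{vol}(\mathcal B)^{1/d}\ge c\rho/\sqrt m .$$

Suppose that an admissible polytope $\mathcal P$ meets $\mathcal B$. Then $\mathcal P\cap\mathbb S^m$ is a convex set of nonsingular symmetric matrices with a positive definite member. By continuity of eigenvalues, all its members are positive definite.

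Theorem 1 therefore applies with $\tau=2m$ and $D=m^2\le2d$. If $N$ admissible polytopes cover $\mathcal B$, then

$$N\bigg(\frac{Cm\sqrt{\log(1+M/d)}}d\bigg)^d\ge\bigg(\frac{c\rho}{\sqrt m}\bigg)^d .$$

Since $d\ge m^2/2$, this proves (i). Under the hypotheses of (ii), $\log(1+M/d)\le2\log(M/m^2)$. Part (ii) then follows from (i) and Proposition 2. ∎

**Corollary 1.** *Let $0<\rho\le1/4$.*

*(i) The least number $M_*$ of corners of an admissible polytope containing $\mathcal G_\rho$ satisfies*

$$\tfrac14m^2e^{c\rho^2m}\le M_*\le Cm^2e^{C\rho^2m}.$$

*(ii) Every cover of $\mathcal G_\rho$ by at most $2^d$ admissible polytopes includes one with at least $\frac14m^2e^{c\rho^2m}$ corners.*

*(iii) If $\rho$ is fixed and $6000m^2\le M\le m^{O(1)}$, then $N(\mathcal G_\rho,M)=m^{(1/4+o(1))m^2}$ as $m\to\infty$.*

*Proof.* For (ii), let $M$ be the largest number of corners. Inequality (14) gives $M+d\ge de^{c\rho^2m}$. Some polytope in the cover is full-dimensional, so $M\ge d$, and (ii) follows. This includes the lower bound in (i). For the upper bound, choose $M\ge6000m^2$ with $82\xi\le1$. Part (iii) follows by taking logarithms in Theorem 2(ii). ∎

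### B. Unknown Control Direction and Other Polytopic Designs

Let $\mathcal H_\kappa$ be the set of all gains whose singular values lie in $[1/\kappa,1]$.

**Corollary 2.** *For $\kappa>1$ and $M\ge6000m^2$, the number $N(\mathcal H_\kappa,M)^{1/d}$ is within factors depending only on $\kappa$ of $\max\{1,\sqrt{m/\log(M/m^2)}\}$.*

*Proof.* The set $\mathcal H_\kappa$ contains $\mathcal G_\rho/(1+\rho)$ for $\rho=(\kappa-1)/(\kappa+1)$. Thus (14) gives the lower bound.

For the upper bound, take a $1/(2\kappa)$-net of the orthogonal group with at most $(5\kappa)^{m^2}$ points. By polar decomposition, every $G\in\mathcal H_\kappa$ has a net point $Q$ with $\operatorname{sym}(Q^\top G)\succeq I/(2\kappa)$.

Choose $b,k$ as in Proposition 2, and let $\varepsilon=1/(4\kappa)$. The set $\{H:\varepsilon I\preceq H\preceq I\}$ has a $1/(20\kappa\sqrt k)$-net with at most $(41\kappa\sqrt k)^d$ points. Apply Proposition 1 at each point, and multiply each polytope on the left by each $Q$. The resulting cover has $N^{1/d}\le C\kappa^3\sqrt k$, and (5) finishes the proof. ∎

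A version of the lower bound also holds without the matching conditions.

**Corollary 3.** *Let $A_0\in\mathbb R^{n\times n}$, let $B_0\in\mathbb R^{n\times m}$ have full column rank, and let $\rho\in(0,1)$. Suppose that $N$ polytopes of pairs $(A,B)$, with at most $M$ corners each, cover $\{(A_0,B_0G):G\in\mathcal G_\rho\}$. Assume one of the following.*

*(a) Every $B$ in these polytopes has full column rank.*

*(b) Every pair in these polytopes is stabilizable, and $A_0$ has a real eigenvalue $\lambda\ge0$ of geometric multiplicity $m$.*

*Then $N^{1/d}\ge c\,(m/n)^2\rho\sqrt{m/\log(1+M/d)}$.*

*Proof.* Embed $\mathbb S^m$ by $S\mapsto(A_0,B_0S)$. In case (a), no polytope contains the image of a singular $S$. The same holds in case (b), because a singular $S$ gives $\operatorname{rank}[\lambda I-A_0\ \ B_0S]\le n-1$. Repeat the proof of Theorem 2(i) with $D=n(n+m)\le2n^2$. ∎

Case (b) includes $m$ single or double integrators. For these plants the obstruction applies to every polytopic design that needs each blended model to be stabilizable, whatever its control law.

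**Remark 3.** The bounds count polytopes and corners per polytope. They do not exclude a polynomial number of distinct models shared among $m^{(1/4+o(1))m^2}$ or more polytopes. They also do not restrict controllers that never invert the blended gain, or that confine the estimate to a non-polyhedral set such as $\mathcal G_\rho$ itself. The constants are not optimized, so the lower bounds describe growth in $m$ rather than the requirements of small systems. △

## VI. Conclusions

We determined how many full-rank polytopes of matched models are needed to cover multiplicative input uncertainty, up to an absolute factor in $N^{1/d}$, for $\rho\le1/4$ and $M\ge6000m^2$. One polytope with polynomially many corners suffices exactly when $\rho=O(\sqrt{\log m/m})$. For fixed $\rho$, exponentially many corners are necessary and sufficient, and switching among $2^d$ polytopes does not remove this cost. The number of distinct models needed under unrestricted sharing of corners remains open, as does the best constant in the exponent $\rho^2m$.

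## References

[1] A. Lovi, B. Fidan and C. Nielsen, "Multiple model reference adaptive control with blending for non-square multivariable systems," arXiv:2403.18119, 2024.

[2] J. P. Hespanha, D. Liberzon and A. S. Morse, "Overcoming the limitations of adaptive control by means of logic-based switching," *Syst. Control Lett.*, vol. 49, 2003.

[3] Z. Han and K. S. Narendra, "New concepts in adaptive control using multiple models," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] K. S. Narendra, Y. Wang and W. Chen, "The rationale for second level adaptation," arXiv:1510.04989, 2015.

[5] M. Kuipers and P. Ioannou, "Multiple model adaptive control with mixing," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] B. D. O. Anderson et al., "Multiple model adaptive control. Part 1: Finite controller coverings," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[7] M. Fu, "Minimum switching control for adaptive tracking," *Proc. IEEE Conf. Decision and Control*, 1996.

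[8] J. A. Preiss and G. S. Sukhatme, "Suboptimal coverings for continuous spaces of control tasks," arXiv:2104.11865, 2021.

[9] F. Blanchini, G. Fenu, G. Giordano and F. A. Pellegrino, "Model-free plant tuning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] G. Aubrun and S. Szarek, "Dvoretzky's theorem and the complexity of entanglement detection," *Discrete Analysis*, 2017.

[11] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[12] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Math. Oper. Res.*, vol. 46, 2021.

[13] Y. Zheng, A. Sootla and A. Papachristodoulou, "Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[14] J. García-Cuerva, G. Mauceri, P. Sjögren and J. L. Torrea, "Higher-order Riesz operators for the Ornstein–Uhlenbeck semigroup," *Potential Anal.*, vol. 10, 1999.

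[15] B. Gustafsson and M. Sakai, "Properties of some balayage operators, with applications to quadrature domains and moving boundary problems," *Nonlinear Anal.*, vol. 22, 1994.

[16] Y. Ouyang, D. Spector and C. B. Stockdale, "A dimension-free weak-type (1,1) bound for the vector Riesz transform," preprint, 2026 (bibliographic details from memory).

[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[18] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[19] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[20] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

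[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
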